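# A Short Proof of the 4/3 Bound for the Bidirected Cut Relaxation on Quasi-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakrabarty, Devanur and Vazirani proved that in a quasi-bipartite graph one can find, in polynomial time, a Steiner tree costing at most 4/3 times the value of the bidirected cut relaxation. We give a short, self-contained proof. It consists of a count of the cuts that an arc enters and an exchange inequality for a local search. The only background needed is Kruskal's algorithm.

The resulting 4/3 algorithm is strongly polynomial. With no further work, the proof also recovers the integrality gap bound of 73/60 for quasi-bipartite graphs, due to Goemans, Olver, Rothvoß and Zenklusen.

## 1 Introduction

The bidirected cut relaxation [Edm67] is a basic lower bound for the Steiner tree problem, and its integrality gap is still unknown. A central special case is that of *quasi-bipartite* graphs, in which no two Steiner vertices are adjacent. For these graphs, the main theorem of Chakrabarty, Devanur and Vazirani [CDV11] gives a polynomial-time algorithm whose tree costs at most 4/3 times the value of the relaxation.

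Their proof has several stages. It introduces an LP of embeddings into a simplex and proves it equivalent to the relaxation. It then analyzes a continuous process that builds an embedding, and applies this process to a local optimum after changing the costs twice. For polynomial running time it relies on a separate result of Rizzi [Riz03].

We prove the theorem in two steps. After the cheapest edge at each Steiner vertex is contracted, only the terminals remain. A *swap* changes a spanning tree of this graph by bringing in edges of one Steiner vertex, or edges that join two terminals in the original graph.

1. Put weights on the edges of a spanning tree. If no swap removes more weight than it costs, then the total weight is at most the value of the relaxation (Theorem 3.2). This follows by counting.
2. Let the weights be shares of the cost of the current Steiner tree. A swap that removes more weight than 73/60 times its cost decreases a potential (Lemma 4.1).

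Together these bound the integrality gap on quasi-bipartite graphs by 73/60. Since $73/60<4/3$, we can afford to ignore swaps of small profit. The search then reaches the factor 4/3 within $12k$ swaps, where $k$ is the number of terminals (Corollary 4.3). Costs need only be nonnegative, and the triangle inequality is not used.

### 1.1 Related Work

Rajagopalan and Vazirani [RV99] introduced quasi-bipartite graphs and proved a gap of at most 3/2 for them. The bounds that followed the 4/3 of [CDV11] go through hypergraphic relaxations. Chakrabarty, Könemann and Pritchard [CKP10b] gave a short proof of 1.28 from the Bridge Lemma of Byrka et al. [BGRS13]. Goemans et al. [GORZ12] obtained 73/60 by matroid methods, matching the approximation ratio of [BGRS13].

Both results reach the bidirected cut relaxation through a substantial theorem: on quasi-bipartite graphs it is equivalent to the hypergraphic relaxations [CKP10a, GORZ12, FGKS12]. The value of a direct argument was pointed out in [CKP10a, Section 1.2.3]. The proof below is direct, and uses no second LP, equivalence theorem or polyhedral integrality theorem.

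Its ingredients have the following sources.

- Contracting the cheapest edges is the loss contraction of Robins and Zelikovsky [RZ05].
- The cost shares, the harmonic potential and the estimate giving 73/60 are from [GORZ12], which builds on [BGRS13].
- Local search on this potential is due to Traub and Zenklusen [TZ22], who compare it with the hypergraphic LP in general graphs. Our algorithm is a quasi-bipartite version of theirs, and Lemma 4.1 is their potential argument in this setting.
- Theorem 3.2 is a form of [CDV11, Theorem 4.1], which is implicit in the dual growth of [RV99].
- Moats indexed by time, and integrals of component counts, also appear in the bounds of 1.9988 [BGT24] and 1.898 [PT26] for general graphs.

What this paper adds is the direct counting proof of Theorem 3.2, and the observation that its hypothesis is, after rescaling, the stopping condition of the local search.

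## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with costs $c:E\to\mathbb{Q}_{\ge0}$. Let $R\subseteq V$ be a set of $k\ge2$ *terminals*, and let $S=V\setminus R$ be the *Steiner vertices*. A Steiner tree is a tree of $G$ containing $R$, and $OPT$ is the least cost of one. Throughout, $G$ is quasi-bipartite, so every edge has an end in $R$. For a function $f$ on edges or arcs, $f(F)$ denotes its sum over $F$.

Consider a connected multigraph with nonnegative weights, and let $\kappa(t)$ be its number of components when only the edges of weight at most $t$ are kept. Kruskal's algorithm picks exactly $\kappa(t)-1$ edges of weight greater than $t$. Hence a minimum spanning tree (MST) has weight

$$\int_0^\infty(\kappa(t)-1)\,dt. \tag{1}$$

### 2.1 The bidirected cut relaxation

Fix a root $r\in R$, and replace every edge $ab$ by two arcs $[a,b]$ and $[b,a]$. Write $\delta^-(W)$ for the set of arcs entering $W$. The value of the relaxation is

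$$BCR=\min\Big\{\sum_{[a,b]}c(ab)\,x_{[a,b]}\;:\;x\ge0,\ \ x(\delta^-(W))\ge1\ \text{ for all }W\subseteq V\setminus\{r\}\text{ meeting }R\Big\}.$$

Orienting a Steiner tree away from $r$ shows that $BCR\le OPT$. Passing to the metric completion changes neither value, because each added edge or arc can be replaced by a shortest path.

### 2.2 Swaps

For each $v\in S$, choose a cheapest edge at $v$, call its cost $\ell_v$, and contract it. This gives a connected multigraph $G'$ on $R$, whose edges keep their names and costs. They fall into *classes*:

- For $v\in S$, the class $E_v$ consists of the other edges at $v$. In $G'$ it is a star centered at the terminal into which $v$ was contracted.
- The class $E_0$ consists of the terminal–terminal edges of $G$. We set $\ell_0=0$.

In both cases, every edge of $E_v$ costs at least $\ell_v$.

**Definition 1** *Let $T$ be a spanning tree of $G'$ and let $v\in S\cup\{0\}$. A $v$-swap is a pair $(D,A)$ with $D\subseteq T$ and $A\subseteq E_v$ such that $T\setminus D$ and $A$ are disjoint and together form a spanning tree of $G'$.*

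A swap may remove an edge and put it back. Let $T+E_v$ be the multigraph on $R$ formed by $T$ and a fresh copy of $E_v$. The $v$-swaps correspond exactly to the spanning trees of $T+E_v$.

**Organization:** Section 3 proves the lower bound, and Section 4 gives the algorithm and completes the proof. Appendix A, which that proof does not need, recovers the geometric formulation of [CDV11].

## 3 A Lower Bound on BCR

**Definition 2** *Weights $u:T\to\mathbb{R}_{\ge0}$ on a spanning tree $T$ of $G'$ are* stable *if $u(D)\le c(A)+\ell_v$ for every $v\in S\cup\{0\}$ and every $v$-swap $(D,A)$.*

Fix $T$ and stable weights $u$. For $t\ge0$, let $\mathcal P_t$ be the partition of $R$ into the components of $\{e\in T:u(e)\le t\}$. The *moat* of a part $K\in\mathcal P_t$ is the following vertex set of $G$:

$$K\ \cup\ \{v\in S:\ v\text{ has an edge of cost at most }t\text{ to }K\}.$$

Moats may overlap in Steiner vertices. Let $n_b(t)$ be the number of moats containing the vertex $b$ at time $t$. For all large $t$ we have $|\mathcal P_t|=n_b(t)=1$, so the integrals below are finite.

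**Lemma 3.1**

*(a) If $ab\in E$ and $c(ab)\le t$, then some moat at time $t$ contains both $a$ and $b$.*

*(b) Every $b\in V$ satisfies $\int_0^\infty(n_b(t)-1)\,dt\le0$.*

**Proof:** (a) If one end is a Steiner vertex, it lies in the moat of the part containing the other end. Suppose instead that $a$ and $b$ are terminals in different parts. Then their path in $T$ has an edge $e$ with $u(e)>t\ge c(ab)$, and the $0$-swap $(\{e\},\{ab\})$ violates stability.

(b) For a terminal the integrand is zero, so let $b=v\in S$. Give $T+E_v$ the weights $u$ on $T$ and $c$ on the copy of $E_v$. Let $(D,A)$ be the swap corresponding to an MST, which has weight $u(T)-u(D)+c(A)$.

Keep only the edges of weight at most $t$. If $t<\ell_v$, then no edge of the copy of $E_v$ remains, and $n_v(t)=0$. If $t\ge\ell_v$, then the center of the star $E_v$ lies in a part whose moat contains $v$. The remaining edges of the star therefore merge exactly the $n_v(t)$ parts whose moats contain $v$. Applying (1) to $T$ and to $T+E_v$ and subtracting gives

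$$u(D)-c(A)=\int_{\ell_v}^\infty(n_v(t)-1)\,dt=\ell_v+\int_0^\infty(n_v(t)-1)\,dt.$$

By stability, the left side is at most $\ell_v$. □

**Theorem 3.2** *If $G$ is quasi-bipartite and $u$ is stable on a spanning tree $T$ of $G'$, then $u(T)\le BCR$.*

**Proof:** Let $x$ be feasible for the relaxation, and fix $t$. Exactly $|\mathcal P_t|-1$ moats avoid $r$, and the arcs entering each of them have total $x$-value at least 1. An arc $[a,b]$ enters at most $n_b(t)$ moats. If $c(ab)\le t$, it enters at most $n_b(t)-1$, by Lemma 3.1(a). Hence

$$|\mathcal P_t|-1\ \le\ \sum_{[a,b]}x_{[a,b]}\Big(\mathbf 1[t<c(ab)]+n_b(t)-1\Big).$$

Integrate over $t\ge0$. The left side becomes $u(T)$, by (1). The right side becomes at most $\sum_{[a,b]}c(ab)\,x_{[a,b]}$, by Lemma 3.1(b). □

## 4 A 4/3 Factor Approximation Algorithm

We now look for a tree whose cost can be shared among its edges so that the shares, scaled down, are stable. For a spanning tree $T$ of $G'$, define

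$$w(e)=c(e)+\frac{\ell_v}{|T\cap E_v|}\qquad\text{for }e\in T\cap E_v.$$

Adding to $T$ the contracted edge of every $v\in S$ with $T\cap E_v\ne\varnothing$ gives a Steiner tree $\widehat T$ of $G$. Its cost is exactly $w(T)$.

Let $\rho=73/60$. The *profit* of a $v$-swap $(D,A)$ is

$$w(D)-\rho\,\big(c(A)+\ell_v\big).$$

A most profitable $v$-swap is given by an MST of $T+E_v$, with weights $w$ on $T$ and $\rho c$ on the copy of $E_v$.

> **Algorithm 1** SWAP, with parameter $0\le\varepsilon<1$
>
> 1. Let $T_0$ be an MST of $G'$ under $c$. Set $T\leftarrow T_0$ and $\tau=\varepsilon\,c(T_0)/k$.
> 2. While some swap $(D,A)$ has profit greater than $\tau$, set $T\leftarrow(T\setminus D)\cup A$ and recompute $w$.
> 3. Return $\widehat T$.

Let $H(j)=1+\frac12+\dots+\frac1j$, with $H(0)=0$. We measure progress by the following potential, defined for every edge set $F$ of $G'$:

$$\Phi(F)=c(F)+\sum_{v\in S}\ell_v\,H(|F\cap E_v|).$$

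**Lemma 4.1** *A swap decreases $\Phi$ by at least its profit.*

**Proof:** Let $(D,A)$ be a $v$-swap of $T$, and delete the edges of $D$ one at a time. Deleting an edge $e$ of a class $E_s$ that currently has $m$ edges lowers $\Phi$ by $c(e)+\ell_s/m$. This is at least $w(e)$, since $m\le|T\cap E_s|$. So the deletions lower $\Phi$ by at least $w(D)$.

Now add $A$, and let $j=|A|$. Since $H(m+j)-H(m)\le H(j)$, this raises $\Phi$ by at most $c(A)+\ell_vH(j)$. As $\frac14>\frac{13}{60}>\frac15$, the quantity $H(j)-\frac{13}{60}(j+1)$ is largest at $j=4$, where it equals 1. Using $j\ell_v\le c(A)$, we get

$$c(A)+\ell_vH(j)\ \le\ c(A)+\ell_v+\tfrac{13}{60}(j+1)\ell_v\ \le\ \rho\,\big(c(A)+\ell_v\big).\qquad\square$$

**Theorem 4.2** *On a quasi-bipartite graph with nonnegative costs, and for $0\le\varepsilon<1$, SWAP terminates and returns a Steiner tree with*

$$c(\widehat T)\ \le\ \frac{73}{60(1-\varepsilon)}\cdot BCR.$$

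*If $\varepsilon>0$, it makes fewer than $k/\varepsilon$ swaps.*

**Proof:** By Lemma 4.1, each swap made lowers $\Phi$ by more than $\tau\ge0$. No tree repeats, so the algorithm terminates. Since $\ell_vH(|T\cap E_v|)\le c(T\cap E_v)$, every spanning tree $T$ of $G'$ satisfies $c(T_0)\le\Phi(T)\le2c(T)$. The total decrease of $\Phi$ is therefore at most $c(T_0)$. For $\varepsilon>0$, this allows fewer than $k/\varepsilon$ swaps.

On the final tree $T$, put $u(e)=\max\{w(e)-\tau,0\}/\rho$. Consider a $v$-swap $(D,A)$ with $u(D)>0$. Some edge of $D$ has $\rho u(e)=w(e)-\tau$, and all have $\rho u(e)\le w(e)$. By the stopping rule,

$$\rho\,u(D)\ \le\ w(D)-\tau\ \le\ \rho\,\big(c(A)+\ell_v\big).$$

Thus $u$ is stable, and $u(T)\le BCR$ by Theorem 3.2. Finally, $k\tau=\varepsilon c(T_0)\le\varepsilon c(\widehat T)$, so

$$c(\widehat T)=w(T)\ \le\ \rho\,u(T)+k\tau\ \le\ \rho\,u(T)+\varepsilon\,c(\widehat T). \tag{2}$$

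Rearranging gives the bound. □

**Corollary 4.3** *In a quasi-bipartite graph with nonnegative costs, a Steiner tree of cost at most $\frac43BCR\le\frac43OPT$ can be found in strongly polynomial time. Moreover, $OPT\le\frac{73}{60}BCR$.*

**Proof:** Take $\varepsilon=1/12$. The factor is $73/55<4/3$. The test in Step 2 runs at most $12k$ times, and each run takes $|S|+1$ MST computations. The weights are recomputed from the input costs each time, so all numbers have polynomial size. For the second statement, take $\varepsilon=0$. □

## A The Geometric Form of the Theorem

In [CDV11], the factor 4/3 is certified by a *valid embedding*. This assigns to each $b\in V$ a vector $z_b\in\mathbb R_{\ge0}^R$, all with the same coordinate sum $\lambda$, such that $\frac12\|z_a-z_b\|_1\le c(ab)$ for every edge $ab$. Its value is $\gamma(z)=\sum_{i\in R}z_i(i)-\lambda$. The moats give such a certificate by a formula, modeled on the EMBED process of [CDV11].

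**Theorem A.1** *If $G$ is quasi-bipartite and $u$ is stable on a spanning tree $T$ of $G'$, then there is a valid embedding $z$ with $\gamma(z)=u(T)$.*

**Proof:** Let $\lambda$ exceed all costs and weights, and let $\mu_K$ be the uniform probability vector on $K\subseteq R$. Set

$$z_b=\int_0^\lambda\ \sum_{K\in\mathcal P_t:\ b\text{ is in the moat of }K}\mu_K\ dt.$$

The coordinates of $z_b$ sum to $\int_0^\lambda n_b(t)\,dt$. This equals $\lambda$ for terminals, and is at most $\lambda$ for Steiner vertices by Lemma 3.1(b). Increase one coordinate of each Steiner vertex to make its sum $\lambda$.

Let $ib$ be an edge with $i\in R$. By Lemma 3.1(a), whatever $z_i$ receives at a time $t\ge c(ib)$ is also received by $z_b$. The two vectors have equal sums, so

$$\tfrac12\|z_i-z_b\|_1=\sum_{j\in R}\max\{z_i(j)-z_b(j),0\}\le c(ib).$$

Finally, $\gamma(z)=\int_0^\lambda(|\mathcal P_t|-1)\,dt=u(T)$. □

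By (2), the tree returned by SWAP with $\varepsilon=1/12$ therefore has a valid embedding $z$ with $c(\widehat T)\le\frac43\gamma(z)$.

We also recover [CDV11, Theorem 7.2], which makes this claim for the output of that paper's own local search. The choice of weights and the degree argument below are theirs. As in that paper, ties are broken against Steiner vertices.

**Theorem A.2** *Let $G$ be quasi-bipartite, with all pairs of terminals adjacent and costs satisfying the triangle inequality. Let $c_1$ equal $\frac34c$ on terminal–terminal edges and $c$ elsewhere. For $X\subseteq S$, let $f(X)$ be the MST cost of $G[R\cup X]$ under $c_1$. Suppose that $f(X\cup\{v\})\ge f(X)$ for all $v\in S$, and that $f(X\setminus\{v\})>f(X)$ for all $v\in X$. Then every MST $T_1$ of $G[R\cup X]$ under $c_1$ satisfies $c(T_1)\le\frac43\gamma(z)$ for some valid embedding $z$.*

**Proof:** Being an MST, $T_1$ contains a cheapest edge at each $v\in X$. Choose these as the contracted edges of those vertices. The rest of $T_1$ is a spanning tree $T$ of $G'$. Give it the weights $u=c_1$.

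Apply a $v$-swap $(D,A)$ and restore the contracted edges of $X$, and also that of $v$ if $v\in S$. The result is a spanning tree of $G[R\cup X]$ or $G[R\cup X\cup\{v\}]$ with $c_1$-cost at most $f(X)-u(D)+c(A)+\ell_v$. That cost is at least $f(X)$, so $u$ is stable.

Suppose that some $v\in X$ has degree $d\le3$ in $T_1$, and let $\sigma$ be the total cost of its edges there. Delete $v$ and join its nearest neighbor in $T_1$ to the other $d-1$ neighbors. The new edges have $c_1$-cost at most $\frac34(\sigma+(d-2)\ell_v)\le\sigma$, contradicting $f(X\setminus\{v\})>f(X)$.

So every $v\in X$ has degree at least 4, and its contracted edge carries at most a quarter of the cost of its star. Hence $u(T)\ge\frac34c(T_1)$, and Theorem A.1 gives the embedding. □
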